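# Tight Generalization Bounds for Gradient Methods on Self-Bounded Convex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unregularized gradient methods can generalize on separable data even after very long training. Schliserman and Koren (2022) traced this to two properties of a smooth convex loss: realizability, and a self-boundedness condition $\|\nabla f\|\le c f^{1-\delta}$. Tight rates have since been found for linear predictors, but not for general self-bounded objectives. We determine these rates, up to logarithmic factors, for gradient descent and stochastic gradient descent. Under the same assumptions, we first improve the known generalization bounds by polynomial factors. For example, with $T\ge n$ steps, $n$ examples and the other parameters constant, the bounds $T^{2\delta}/n^{1+2\delta}$ and $T^\delta/n$ both become $(T^\delta/n)^{1/(1-\delta)}$. We then prove matching lower bounds for every $0\le\delta<1/2$, using a convex objective on which gradient methods carry out a binary search over the number of rare examples in the sample. In particular, for $\delta=0$ the worst-case test loss is cubic in the norm of the reference solution, whereas for linear classification it is quadratic.

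## 1 Introduction

Gradient methods often produce models that generalize well with no explicit regularization. For separable linear classification, this has been explained by a bias towards large margins (Soudry et al., 2018; Ji and Telgarsky, 2018; Shamir, 2021).

Schliserman and Koren (2022) gave an explanation that does not need a linear model, building on algorithmic stability (Bousquet and Elisseeff, 2002; Hardt et al., 2016; Lei and Ying, 2020). They consider nonnegative, convex, $L$-smooth losses with $\|\nabla f\|\le cf^{1-\delta}$. Let $\tau=\eta T$ be the step size times the number of steps, and suppose that some model of norm at most $\rho$ has loss at most $\rho^2/\tau$ on every example. Their main theorem bounds the expected test loss of gradient descent (GD) on $n$ examples by
$$O\Big(\frac{\rho^2}{\tau}+\frac{L\rho^2}{n}\Big(c\rho^{1-2\delta}(\tau/n)^{\delta}\Big)^{2}\Big).\tag{1}$$
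For $G$-Lipschitz losses they also obtain, for both GD and stochastic gradient descent (SGD),
$$O\Big(\frac{\rho^2}{\tau}+\frac{Gc\rho^{2(1-\delta)}\tau^\delta}{n}\Big).\tag{2}$$

Later work carried this analysis to decentralized training (Taheri and Thrampoulidis, 2023) and sharpened it for linear classification. In the latter case, Schliserman and Koren (2023) showed that the rate is $\widetilde\Theta(\rho^2/\tau+L\rho^2/n)$, even without self-boundedness. Their proof uses uniform convergence, which fails for general convex losses (Shalev-Shwartz et al., 2009). For general smooth realizable problems with unit parameters, the published bounds are $O(1/\tau+1/n+\tau/n^2)$ (Lei and Ying, 2020; Nikolakakis et al., 2023) and $\Omega(1/\tau+1/n)$ (Zhang et al., 2023). To our knowledge, (1) and (2) remain the best bounds that exploit $\delta<1/2$ in the general setting, and no published lower bound there exceeds the linear-model rate. Is the general problem really harder than the linear one, and if so, by how much?

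In this paper we answer both questions. Put $r=\min\{\rho,G/L\}$, where $G=\infty$ is allowed. We show that GD and SGD have expected test loss
$$O\Big(\frac{\rho^2}{\tau}+\frac{L\rho^2}{n}\Big(c\,r^{1-2\delta}(\tau/n)^{\delta}\Big)^{\frac1{1-\delta}}\Big).\tag{3}$$
Compared with (1), the outer exponent drops from $2$ to $1/(1-\delta)$. If $\mathcal E$ denotes the second term of (2), then the second term of (3) is at most $\mathcal E\cdot(L\mathcal E/G^2)^{\delta/(1-\delta)}$. For $\delta>0$ this is a polynomial gain as $\mathcal E\to0$. We then show that (3) is tight up to logarithmic factors. Table 1 lists the main cases. For instance, with $\delta=1/4$, $\tau=n^2$ and unit parameters, (1) and (2) both give $n^{-1/2}$, and the true rate is $\widetilde\Theta(n^{-2/3})$.

| Losses | Schliserman and Koren (2022) | Worst-case rate (this paper) | Range of the lower bound |
|---|---|---|---|
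| $\delta=0$ | $\rho^4/n$, GD only | $\rho^3/n$ | $\mathrm{polylog}\le\rho\le\min\{n,\tau/n\}$ |
| $0<\delta<\frac12$ | $\frac{\rho^2}{n}\big(\rho^{1-2\delta}(\frac\tau n)^\delta\big)^2$, GD only | $\frac{\rho^2}{n}\big(\rho^{1-2\delta}(\frac\tau n)^\delta\big)^{\frac1{1-\delta}}$ | $\rho\le\tau/n$, rate $\le\rho^2$ |
| $0<\delta<\frac12$, $G=1$ | $\rho^{2(1-\delta)}\tau^\delta/n$ | $\big(\rho^{2(1-\delta)}\tau^\delta/n\big)^{\frac1{1-\delta}}$ | rate $\le1$ |
| $\delta=0$, $G=1$ | $\rho^2/n$ | $\rho^2/n$ | $\mathrm{polylog}\le\rho\le\sqrt n$, $\tau/n\ge\mathrm{polylog}$ |

*Table 1: Expected test loss of GD and SGD for $L=c=1$, $\rho\ge1$, $\tau\ge n$ and fixed $\delta$. Our upper bounds hold up to constants. Our lower bounds hold up to factors polylogarithmic in $n$ and $\tau$.*

The upper bound comes from measuring stability in the $q$-th moment, with $q=1/(1-\delta)$. This is the moment that the training loss controls linearly.

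Most of the work is in the lower bound. It needs many rare examples, each of which changes the output substantially, although the number of rare examples in the sample is random. We construct one convex function that makes the algorithm find this number by binary search. The function then moves the iterate to a coordinate that only the unseen examples penalize.

### 1.1 Summary of contributions

- We prove $\ell_q$ stability bounds for GD and SGD (Theorems 3 and 4 in Section 3), and derive (3) for both algorithms with no Lipschitz assumption (Theorem 5 in Section 4).
- We extend the GD bound to any concave gradient bound $\|\nabla f\|\le g(f)$ (Theorem 7).
- We prove a lower bound of the same form for GD and SGD, for every such $g$ and all $n$ and $T$ (Theorem 8 in Section 5).
- We evaluate these bounds to obtain the tight rates in Table 1 (Section 6).

### 1.2 Discussion and some implications

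***On linear versus general models:*** For linear classification, self-boundedness turned out to be unnecessary. For general convex losses, it determines how long one can train. With unit parameters and $0<\delta<1/2$, the worst-case test loss is about $1/n$ at $\tau=n$. It then grows as $\tau^{\delta/(1-\delta)}$ and reaches $1/\mathrm{polylog}(n)$ at $\tau=n^{1/\delta}$.

For $\delta=0$, the bound $\rho^3/n$ can also be obtained by running the argument for (2) on a ball containing the iterates. The main point in that case is the lower bound: the extra factor $\rho$ over linear models cannot be removed.

***On earlier lower-bound constructions:*** Directions penalized only by unseen examples go back to Shalev-Shwartz et al. (2009) and Feldman (2016). Amir et al. (2021) drove GD into such directions. Schliserman et al. (2024), Livni (2024) and Burla and Livni (2026) use a data-independent convex term to decode the sample from the iterate. We borrow both ideas. Those constructions are primarily for non-smooth Lipschitz losses, whereas in ours the gradients must be bounded in terms of a very small training loss.

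Prescribing gradients through a supremum of affine functions is standard in convex interpolation (Taylor et al., 2017). The inner-product system in Lemma 10 is inspired by span programs (Reichardt, 2009).

***On what remains open:*** Our lower bounds lose logarithmic factors. The hard instance depends on $n$ and $T$, and its dimension can be exponential in $n$. The upper bound for a general $g$ is proved only for GD.

## 2 Unconstrained Stochastic Convex Optimization

Let $\mathcal D$ be a distribution on $\mathcal Z$, and let $f:\mathbb R^d\times\mathcal Z\to[0,\infty)$ be convex and $L$-smooth in its first argument. For an i.i.d. sample $S=(z_1,\dots,z_n)$, write
$$F(w)=\mathbb E_{z\sim\mathcal D}f(w,z),\qquad \widehat F(w)=\frac1n\sum_{i=1}^nf(w,z_i).$$
Both algorithms start at $w_1=0$ and use a step size $\eta\le1/(2L)$.

- GD sets $w_{t+1}=w_t-\eta\nabla\widehat F(w_t)$ and returns $\widehat w=w_T$.
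- SGD sets $w_{t+1}=w_t-\eta\nabla f(w_t,z_{i_t})$, with independent uniform $i_t\in[n]$, and returns $\widehat w=\frac1T\sum_{t=1}^Tw_t$.

We write $\tau=\eta T$, and $\mathbb E_{\rm alg}$ for expectation over the indices $i_t$.

We use two standard facts (Nesterov, 2003; Hardt et al., 2016). A nonnegative $L$-smooth function satisfies $\|\nabla f\|^2\le2Lf$. A gradient step of size at most $2/L$ on a convex $L$-smooth function is nonexpansive and does not increase the function.

### 2.1 The Realizability and Self-boundedness conditions

**Assumption 1 (Realizability).** We have $\inf_w\sup_zf(w,z)=0$. The number $\rho>0$ is such that some $w^*$ with $\|w^*\|\le\rho$ satisfies $f(w^*,z)\le\varepsilon:=\rho^2/\tau$ for all $z$.

This is the condition of Schliserman and Koren (2022), with $\rho=\rho(\epsilon)$ for any accuracy $\epsilon\le\rho(\epsilon)^2/\tau$ admitted by their theorem.

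A *modulus* is a continuous, concave, nondecreasing function $g$ on $[0,\infty)$ with $0<g(u)\le\sqrt{2Lu}$ for $u>0$. For any modulus, $g(u)/u$ is nonincreasing.

**Assumption 2 (Self-boundedness).** For a modulus $g$, we have $\|\nabla f(w,z)\|\le g(f(w,z))$ for all $w$ and $z$.

The principal example is a loss that is $G$-Lipschitz, with $G\in(0,\infty]$, and *$(c,\delta)$-self-bounded*, meaning $\|\nabla f\|\le cf^{1-\delta}$ with $0\le\delta\le1/2$. For our losses this is equivalent to Assumption 2 with
$$g(u)=\min\{cu^{1-\delta},\sqrt{2Lu},G\}.\tag{4}$$
In this case we use the notation
$$q=\frac1{1-\delta},\qquad r=\min\{\rho,G/L\},\qquad \kappa=\big(cr^{1-2\delta}(\tau/n)^\delta\big)^q=c^qr^{2-q}(\tau/n)^{q-1}.$$

### 2.2 Growth of self-bounded losses

A modulus limits how quickly a loss can increase. For $u>0$ and $t\ge0$, define $\Phi(u,t)$ by
$$\int_u^{\Phi(u,t)}\frac{dx}{g(x)}=t .$$
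Then $\Phi(u,0)=u$ and $\partial_t\Phi=g(\Phi)$. The function $\Phi$ is finite, increasing in both arguments, and convex in $t$.

**Lemma 1.** The following hold.

1. Under Assumption 2, if $f(w,z)\le u$ and $\|w'-w\|\le t$, then $f(w',z)\le\Phi(u,t)$.
2. $\Phi(u,t)\le\min\{ue^{tg(u)/u},\,2u+Lt^2\}$.
3. $\Phi(au,t)\le a\Phi(u,t)$ for $a\ge1$.
4. For $u\in[\varepsilon,n\varepsilon]$, the number $t_u=\int_\varepsilon^udx/g(x)$ satisfies $t_u\le u\ln n/g(u)$ and $\Phi(\varepsilon,t_u+t)=\Phi(u,t)$.

Proofs omitted from the main text appear in the appendices.

## 3 Stability bounds in the $q$-th moment

### 3.1 Preliminary: leave-one-out model stability

Following Schliserman and Koren (2022), let $S_i$ be the sample with the $i$-th loss replaced by zero. Denote by $w_t^i$ and $\widehat w^i$ the iterates and output on $S_i$, using the same indices $i_t$ for SGD. Put $\Delta_i=\|\widehat w-\widehat w^i\|$.

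The next lemma merges their two reductions from generalization to stability.

**Lemma 2.** Suppose that $f$ is $G$-Lipschitz with $G\in(0,\infty]$, and let $\psi(t)=\min\{Lt^2,Gt\}$. Then
$$\mathbb EF(\widehat w)\le4\,\mathbb E\widehat F(\widehat w)+\frac3n\sum_{i=1}^n\mathbb E\psi(\Delta_i).$$

### 3.2 Gradient Descent

**Theorem 3.** Let $\bar f_i=\frac1T\sum_{t=1}^Tf(w_t,z_i)$. Under Assumption 2, GD satisfies $\Delta_i\le\tau g(\bar f_i)/n$. In particular, for a $(c,\delta)$-self-bounded loss,
$$\frac1n\sum_{i=1}^n\Delta_i^q\le\Big(\frac{c\tau}n\Big)^q\cdot\frac1T\sum_{t=1}^T\widehat F(w_t).$$

*Proof.* A step on $S$ is a step on $S_i$ plus the vector $-\frac\eta n\nabla f(w_t,z_i)$. By nonexpansiveness,
$$\|w_{t+1}-w^i_{t+1}\|\le\|w_t-w_t^i\|+\frac\eta n\,g(f(w_t,z_i)).$$
Summing and using concavity of $g$ gives the first claim. For the modulus (4) it yields $\Delta_i^q\le(c\tau/n)^q\bar f_i$, which we average over $i$. ∎

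### 3.3 Stochastic Gradient Descent

For SGD, the number of visits to an example is correlated with the losses at those visits. We handle this by expanding the $q$-th power one step at a time.

**Theorem 4.** For a $(c,\delta)$-self-bounded loss and any sample, SGD satisfies
$$\frac1n\sum_{i=1}^n\mathbb E_{\rm alg}\Delta_i^q\le16\Big(c\eta\max\Big\{1,\frac Tn\Big\}\Big)^q\cdot\frac1T\sum_{t=1}^T\mathbb E_{\rm alg}\widehat F(w_t).$$

*Proof.* In this proof, expectations are over the algorithm and an independent uniform $i\in[n]$. Let
$$a_t=\eta\|\nabla f(w_t,z_i)\|,\qquad Y_t=\sum_{s<t}\mathbf 1[i_s=i]\,a_s .$$
Nonexpansiveness gives $\|w_t-w_t^i\|\le Y_t$, so $\Delta_i\le Y_{T+1}$. Set $y^q=\mathbb EY_{T+1}^q$ and $b^q=\frac1T\sum_t\mathbb Ea_t^q$. By self-boundedness, $b^q\le(c\eta)^q\frac1T\sum_t\mathbb E\widehat F(w_t)$.

For $1\le q\le2$ and $x,a\ge0$ we have $(x+a)^q\le x^q+qx^{q-1}a+a^q$, as can be seen by differentiating in $a$. The index $i_t$ is independent of $(i,Y_t,a_t)$. Hence, by Hölder's inequality and $Y_t\le Y_{T+1}$,
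$$y^q\le\frac1n\sum_{t=1}^T\mathbb E\big[qY_t^{q-1}a_t+a_t^q\big]\le\frac Tn\big(2y^{q-1}b+b^q\big).$$
Thus either $y\le4(T/n)b$ or $y^q\le2(T/n)b^q$. Each case implies the claim. ∎

## 4 Generalization loss bounds

### 4.1 Power-type self-boundedness

We can now state the improved form of (1) and (2).

**Theorem 5.** Let $f$ be nonnegative, convex, $L$-smooth, $(c,\delta)$-self-bounded and $G$-Lipschitz with $G\in(0,\infty]$. Under Assumption 1, both GD and SGD satisfy
$$\mathbb EF(\widehat w)=O\Big(\frac{\rho^2}\tau+\frac{L\rho^2\kappa}n\Big),$$
with a universal implied constant.

The proof uses a standard optimization estimate, which also bounds the iterates.

**Lemma 6.** Under Assumption 1, for either algorithm and any sample, $\Delta_i\le4\rho$ for all $i$, and
$$\mathbb E_{\rm alg}\widehat F(\widehat w)\le\frac1T\sum_{t=1}^T\mathbb E_{\rm alg}\widehat F(w_t)\le3\varepsilon .$$

*Proof of Theorem 5.* For $0\le t\le4\rho$,
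$$\psi(t)\le Lt\min\{t,4r\}\le Lt\cdot t^{q-1}(4r)^{2-q}\le4Lr^{2-q}t^q .$$
Consider GD, or SGD with $T\ge n$. Lemmas 2 and 6 and Theorems 3 and 4 give
$$\mathbb EF(\widehat w)\le12\varepsilon+12Lr^{2-q}\cdot48\Big(\frac{c\tau}n\Big)^q\varepsilon=12\varepsilon+576\,\frac{L\rho^2\kappa}{n}.$$
For SGD with $T<n$, we use the fact that $f$ is also $(\sqrt{2L},\frac12)$-self-bounded. Theorem 4 then gives $\frac1n\sum_i\mathbb E\Delta_i^2\le96L\eta^2\varepsilon\le24\varepsilon/L$, and Lemma 2 gives $\mathbb EF(\widehat w)\le84\varepsilon$. ∎

### 4.2 General moduli

An example with average training loss $u$ can displace the GD output by at most a constant times
$$R(u)=\min\{\rho,\ \tau g(u)/n\}.$$
Only an $O(\varepsilon/u)$ fraction of the examples can have a training loss that large. This motivates the definition
$$\mathcal B(\lambda)=\max_{\varepsilon\le u\le n\varepsilon}\ \frac\varepsilon u\,\Phi\big(u,\lambda R(u)\big).$$

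**Theorem 7.** Under Assumptions 1 and 2, GD satisfies $\mathbb EF(w_T)\le12\,\mathcal B(8)$.

This theorem implies (1) and (2) for GD in every parameter range. Indeed, for the modulus (4) we have $\Phi(u,t)\le2u+\psi(t)$ and $R(u)\le c\tau u^{1-\delta}/n$. After these substitutions, the quadratic branch of $\psi$ is maximized at $u=n\varepsilon$ and gives (1). The linear branch is maximized at $u=\varepsilon$ and gives (2).

*Proof.* Let $S'$ be $S$ with $z_1$ replaced by an independent example $z'$. Use primes for the run on $S'$, and define
$$u=\max\{\varepsilon,\ \bar f_1/3,\ \bar f_1'/3,\ f(w_T',z')/3\}.$$
Lemma 6 gives $u\le n\varepsilon$. By symmetry among the examples, it also gives $\mathbb Eu\le4\varepsilon$.

The two samples share the leave-one-out sample $S_1$. By Theorem 3 and Lemma 6,
$$\|w_T-w_T'\|\le2\min\{4\rho,\tau g(3u)/n\}\le8R(u).$$
Lemma 1 now yields $f(w_T,z')\le3\Phi(u,8R(u))\le3(u/\varepsilon)\mathcal B(8)$. Taking expectations completes the proof. ∎

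## 5 Lower bounds for self-bounded objectives

The same quantity $\mathcal B$ bounds the worst-case risk from below. Let $\ell=\lceil\log_2n\rceil+3$.

**Theorem 8.** There is a universal constant $C\ge1$ with the following property. Let $n,T\ge1$, $L,\rho>0$ and $\eta\le1/(2L)$, and let $g$ be any modulus. There exist a finitely supported distribution and a positive, convex, $L$-smooth loss satisfying Assumptions 1 and 2 on which both GD and SGD have
$$\mathbb EF(\widehat w)\ge\frac1{C\ell^5}\,\mathcal B\Big(\frac1{C\ell^3}\Big).$$

The parameter space will consist of several blocks, each with $N$ types of rare examples. When the sample contains the set of types $A\subseteq[N]$, we want the block to end near a basis vector $e_A$ that is penalized by every type outside $A$.

To achieve this, we prescribe a path for each $A$ and show that the paths are compatible with a single convex function. Two mechanisms provide the compatibility of $A$ with another set $B$. If $|B|>|A|$, it comes from the geometry of a binary search. If $|B|\le|A|$, it comes from forces exerted by the examples in $A\setminus B$.

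### 5.1 Preliminary: steering with one convex function

Fix an integer $1\le N\le2n$, and set
$$\theta=\frac1{60},\qquad v=\pi\ell,\qquad M=\frac{3v^2}\theta .$$
Below, $A$ and $B$ range over subsets of $[N]$. Let $\mathcal X$ be a Euclidean space with orthonormal basis $\{e_0,\dots,e_N\}\cup\{e_A\}_A$. Dots denote right derivatives.

**Lemma 9 (Paths).** There are $v$-Lipschitz, piecewise smooth paths $x_A:[0,\infty)\to\mathcal X$ of unit vectors with nonnegative coordinates, such that:

1. $x_A(0)=e_0$, and $x_A(s)=e_A$ for $s\ge1/2$.
2. $\langle\dot x_A(s),x_B(s)\rangle=0$ for all $s$, whenever $B=A$ or $|B|>|A|$.

*Proof.* Let $a=|A|$, so that $a<2^{\ell-1}$. For $0\le k\le\ell-1$, let $a_k$ be $a$ rounded down to a multiple of $2^{\ell-1-k}$. Then $a_0=0$ and $a_{\ell-1}=a$.

The path visits $e_{a_0},\dots,e_{a_{\ell-1}},e_A$ in $\ell$ stages, each of duration $1/(2\ell)$. If two consecutive points coincide, it rests during that stage. Otherwise it follows the quarter circle between them, at speed $v$. After time $1/2$ it stays at $e_A$.

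The case $B=A$ of part 2 holds because $\|x_A\|=1$. Let $b=|B|>a$, and consider a stage $k\le\ell-1$ in which $x_A$ moves. Then $a$ lies in the upper half of its dyadic interval of length $2^{\ell-k}$.

- If $b$ lies in the same interval, it is also in the upper half. So $x_B=x_A$ throughout the stage.
- If $b$ lies in another interval, the two paths use disjoint coordinates during the stage.

In the last stage the paths use the coordinates $\{e_a,e_A\}$ and $\{e_b,e_B\}$, which are again disjoint. ∎

**Lemma 10 (Tags).** There are a Euclidean space $\mathcal Y$, orthogonal projections $Q_1,\dots,Q_N$ on it, and vectors $y_A$ and $\nu_{A,i}$ (for $i\in A$) with the following properties. Write $\nu_A=\sum_{i\in A}\nu_{A,i}$.

1. $\|y_A\|\le1$ and $\|\nu_{A,i}\|\le150$.
2. For $i\in A$, we have $Q_iy_A=0$ and $Q_i\nu_{A,i}=\nu_{A,i}$. In particular, $\langle\nu_A,y_A\rangle=0$.
3. $\langle\nu_A,y_B\rangle\ge0$ always, and $\langle\nu_A,y_B\rangle\ge1$ if $B\ne A$ and $|B|\le|A|$.

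*Proof.* Let $\mathbf a,\mathbf b$ be an orthonormal basis of $\mathbb R^2$. For $\alpha\in(0,1]$, let $y_A^\alpha\in(\mathbb R^2)^{\otimes N}$ be the product vector whose $j$-th factor is $\mathbf a$ if $j\in A$, and $\sqrt{1-\alpha}\,\mathbf a+\sqrt\alpha\,\mathbf b$ otherwise. For $i\in A$, obtain $\nu^\alpha_{A,i}$ from $y_A^\alpha$ by replacing the $i$-th factor with $\mathbf b$. All these vectors have unit norm. For $B\ne A$ and $D=|A\triangle B|$,
$$\langle\nu^\alpha_{A,i},y_B^\alpha\rangle=\mathbf 1[i\notin B]\,\sqrt\alpha\,(1-\alpha)^{(D-1)/2},$$
with the convention $0^0=1$.

Put $\alpha_k=16^{-k}$ and define
$$y_A=\frac12\bigoplus_{k=0}^\ell2^{-k}y_A^{\alpha_k},\qquad \nu_{A,i}=128\bigoplus_{k=0}^\ell2^{-k}\nu_{A,i}^{\alpha_k}.$$
Let $Q_i$ project the $i$-th factor onto $\mathbf b$ in every summand. Parts 1 and 2 follow directly, using $\sum_k4^{-k}\le4/3$.

For $B\ne A$,
$$\langle\nu_A,y_B\rangle=64\,|A\setminus B|\sum_{k=0}^\ell\alpha_k(1-\alpha_k)^{(D-1)/2}\ge0 .$$
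If $|B|\le|A|$, then $|A\setminus B|\ge D/2$. Keep only the term with $D\le16^k<16D$. Since $(1-1/D)^{D-1}\ge1/e$, the inner product is at least $64\cdot\frac D2\cdot\frac1{16D}\cdot e^{-1/2}>1$. ∎

We combine the paths and tags with a clock coordinate. On $\mathcal H=\mathbb R\oplus\mathcal X\oplus\mathcal Y$, define
$$\omega(s)=M(1-e^{-s}),\qquad V(s)=\tfrac12(M-\omega(s))^2,\qquad X_A(s)=\big(\omega(s),\ x_A(s)-e_0,\ \theta y_A\big).$$
Note that $\|X_A(0)\|\le\theta$ and $\|\dot X_A(s)\|^2\le2M^2$.

Let $P_i$ be the orthogonal projection of $\mathcal H$ onto $\mathrm{span}\{e_B:i\notin B\}\oplus\mathrm{range}(Q_i)$. Then
$$P_iX_A(s)=0\ \text{ and }\ P_i\nu_{A,i}=\nu_{A,i}\quad(i\in A),\qquad\quad P_ie_A=e_A\quad(i\notin A).\tag{5}$$
The steering function is
$$h(x)=\sup_{A,\ s\in[0,1]}h_{A,s}(x),\qquad h_{A,s}(x)=V(s)-\Big\langle\dot X_A(s)+\frac v\theta\nu_A,\ x-X_A(s)\Big\rangle .$$
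Recall that $\gamma$ is a *$\xi$-subgradient* of $h$ at $x$ if $h(x')\ge h(x)+\langle\gamma,x'-x\rangle-\xi$ for all $x'$.

**Lemma 11.** The function $h$ is convex and $(2M+150Nv/\theta)$-Lipschitz. It satisfies $h(0)\le M^2$, and $h(X_A(s))\ge0$ for $s\in[0,1]$. If $s,s'\in[0,1]$ and $|s-s'|\le\theta/(2M)$, then $-\dot X_A(s)-\frac v\theta\nu_A$ is a $\theta^2$-subgradient of $h$ at $X_A(s')$.

*Proof.* Since $\dot\omega=M-\omega$,
$$h_{A,s}(0)=\tfrac12\big(M^2-\omega(s)^2\big)-\langle\dot x_A(s),e_0\rangle\le M^2 .$$
So $h$ is a supremum of affine functions that are bounded above at $0$ and whose slopes obey the stated bound. Also, $h(X_A(s))\ge h_{A,s}(X_A(s))=V(s)\ge0$.

For any $A,B$ and $s,s'$, direct substitution gives
$$h_{A,s}(X_B(s'))=V(s')-\tfrac12\big(\omega(s')-\omega(s)\big)^2-\langle\dot x_A(s),x_B(s')\rangle-v\langle\nu_A,y_B\rangle .\tag{6}$$
We claim that
$$\langle\dot x_A(s),x_B(s)\rangle+v\langle\nu_A,y_B\rangle\ge0 .$$
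If $B=A$ or $|B|>|A|$, the first term vanishes by Lemma 9 and the second is nonnegative. Otherwise, the first term is at least $-v$, and the second is at least $v$ by Lemma 10.

Let $\Delta=|s-s'|$. Replacing $x_B(s)$ with $x_B(s')$ changes the first term by at most $v^2\Delta$. Moreover, $M\Delta/e\le|\omega(s')-\omega(s)|\le M\Delta$. Therefore (6) gives
$$h(X_B(s'))\le V(s')+\max_{\Delta\ge0}\Big(v^2\Delta-\frac{M^2\Delta^2}{2e^2}\Big)=V(s')+\frac{e^2\theta^2}{18}\le V(s')+\frac{\theta^2}2 .$$
On the other hand, for $B=A$ and $\Delta\le\theta/(2M)$, (6) gives
$$h_{A,s}(X_A(s'))\ge V(s')-\tfrac12M^2\Delta^2-v^2\Delta\ge V(s')-\frac{\theta^2}2 .$$
Thus $h_{A,s}$ is an affine minorant of $h$ that is within $\theta^2$ of $h$ at $X_A(s')$. ∎

### 5.2 The hard instance

Let $\lambda=1/(C\ell^3)$ for a sufficiently large universal constant $C$. Let $u$ attain the maximum in $\mathcal B(\lambda)$, and write $R=R(u)$. In this subsection we assume
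$$\lambda R\,g(u)>u.\tag{7}$$
The complementary case is easy and is treated in the proof of Theorem 8.

Since $R\le\rho$ and $g(u)/u\le g(\varepsilon)/\varepsilon$, condition (7) implies $\rho/\tau\le\lambda g(\varepsilon)$. Since $R\le\tau g(u)/n$ and $g(u)^2\le2Lu$, it also implies $T\ge2L\tau\ge Cn\ell^3\ge C\ell^4/3$. For large $C$ we therefore have
$$\frac\rho\tau\le\frac{g(\varepsilon)}2,\qquad L\tau\ge\frac{4M^2}{\theta^2},\qquad T\ge\frac{2M}\theta .\tag{8}$$
Choose
$$m=\Big\lfloor\frac{\rho^2}{R^2}\Big\rfloor,\qquad \sigma=\frac R{100M},\qquad p=\frac{m\sigma^2\theta^2}{\tau u\ell},\qquad N=\Big\lceil\frac{2pn}m\Big\rceil,\qquad \Gamma=\frac{150nv\sigma}{\theta\tau}.$$
Because $\rho^2/2\le mR^2\le\rho^2$ and $M=\Theta(\ell^2)$,
$$p=\Omega\Big(\frac\varepsilon{u\ell^5}\Big),\qquad p\le10^{-4}\frac\varepsilon u,\qquad \Gamma=\frac{nR}{2v\tau}\le\frac{g(u)}{16},\tag{9}$$
where the implied constant does not depend on $C$. In particular, $p<1$ and $1\le N\le2n$.

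An example equals a null symbol $\bot$ with probability $1-p$. Otherwise it is a uniform pair $(j,i)\in[m]\times[N]$.

The parameter is $(w,\zeta)$, where $w=(w^{(1)},\dots,w^{(m)})\in\mathcal H^m$ and $\zeta\in\mathbb R$. Define
$$H(w)=\frac{\sigma^2}\tau\sum_{j=1}^mh\big(w^{(j)}/\sigma\big),$$
and two positive, increasing, convex, differentiable functions
$$\Lambda(t)=\begin{cases}\varepsilon/4+t,&t\ge0,\\ \frac\varepsilon4e^{4t/\varepsilon},&t<0,\end{cases}\qquad\quad \varphi(t)=\begin{cases}\frac14\Phi(\varepsilon,t),&t\ge0,\\ \frac\varepsilon4e^{tg(\varepsilon)/\varepsilon},&t<0.\end{cases}$$
For $\beta\ge0$, let
$$\tilde f_\beta((w,\zeta),\bot)=\Lambda(H(w)-\beta\zeta),$$
$$\tilde f_\beta((w,\zeta),(j,i))=\Lambda(H(w)-\beta\zeta)+\varphi\big(\tfrac14\|P_iw^{(j)}\|-\beta\zeta\big).$$
The loss is the Moreau envelope
$$f_\beta(x,z)=\min_{x'}\Big\{\tilde f_\beta(x',z)+\frac L2\|x-x'\|^2\Big\}.$$
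The coordinate $\zeta$ serves only to make the infimum of the loss zero.

**Lemma 12.** For all sufficiently small $\beta>0$, the loss $f_\beta$ is positive, convex and $L$-smooth, and it satisfies Assumptions 1 and 2 with $w^*=0$. For either algorithm, the expected test loss is continuous at $\beta=0$.

Thus the initial point has test loss at most $\varepsilon$, and any larger test loss is caused by training.

### 5.3 Gradient Descent and Stochastic Gradient Descent

One more lemma shows that both algorithms stay close to any trajectory of approximate subgradient steps.

**Lemma 13.** Fix a sample. Suppose that each $f(\cdot,z_k)$ is the Moreau envelope, as above, of a nonnegative convex function $\tilde f(\cdot,z_k)$. Let $\bar w_1,\dots,\bar w_T$ be deterministic points satisfying
$$\bar w_{t+1}=\bar w_t-\frac\eta n\sum_{k=1}^n\gamma_{t,k},$$
where $\gamma_{t,k}$ is a $\xi_k$-subgradient of $\tilde f(\cdot,z_k)$ at $\bar w_t$. Then both algorithms satisfy
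$$\max_{t\le T}\mathbb E_{\rm alg}\|w_t-\bar w_t\|^2\le\|\bar w_1\|^2+\frac{2\eta}n\sum_{t<T}\sum_{k=1}^n\Big(\xi_k+\frac{\|\gamma_{t,k}\|^2}L\Big).$$

*Proof of Theorem 8.* Suppose first that (7) fails. Then $\mathcal B(\lambda)\le e\varepsilon$ by Lemma 1(2). Use the instance with $H\equiv0$ and the single example $\bot$, to which the proof of Lemma 12 also applies. Its test loss tends to $\varepsilon/4$ as $\beta\to0$, which suffices.

Now assume (7). By Lemma 12, at the cost of a factor of two we may analyze $\beta=0$. We then drop the coordinate $\zeta$ and the subscript $\beta$.

Let $A_j=\{i:(j,i)\text{ occurs in }S\}$, and define the reference trajectory
$$\bar w_t=\sigma\big(X_{A_j}(s_t)\big)_{j=1}^m,\qquad s_t=\frac{t-1}T .$$

*Step 1: subgradients of the common term.* By (8), Lemma 11 applies to $s'=s_t$ and every $s\in[s_t,s_{t+1}]$. Averaging over $s$ and rescaling shows that
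$$D_t=-\frac{\bar w_{t+1}-\bar w_t}\eta-\frac{\sigma v}{\tau\theta}\big(\nu_{A_j}\big)_{j=1}^m$$
is an $(m\sigma^2\theta^2/\tau)$-subgradient of $H$ at $\bar w_t$. The same holds for $\Lambda\circ H$. Indeed, $\Lambda(t)\ge\varepsilon/4+t$ with equality for $t\ge0$, and $H(\bar w_t)\ge0$.

*Step 2: subgradients of the penalties.* If $z_k=\bot$, put $b_k=0$. If $z_k=(j,i)$ and this pair occurs $\mu$ times in $S$, let $b_k$ be the vector
$$\frac n\mu\cdot\frac{\sigma v}{\tau\theta}\,\nu_{A_j,i}$$
placed in block $j$. Then $\|b_k\|\le\Gamma$. By (5), we have $\langle b_k,w\rangle\le\Gamma\|P_iw^{(j)}\|$ for all $w$, while $P_i\bar w_t^{(j)}=0$ and $\langle b_k,\bar w_t\rangle=0$.

The convex function $\Phi(\varepsilon,\cdot)$ lies above its tangent at $t_u$. By Lemma 1(4), this gives $\Phi(\varepsilon,t)\ge u+g(u)t-u\ln n$. Using (9), for every $a\ge0$,
$$\varphi(a/4)\ge\varphi(0)+\Gamma a-\tfrac14u\ln n .$$
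Hence $b_k$ is a $(\frac14u\ln n)$-subgradient of the penalty of $z_k$ at $\bar w_t$.

*Step 3: tracking.* The average of the $b_k$ cancels the second term of $D_t$. So Lemma 13 applies with
$$\gamma_{t,k}=D_t+b_k,\qquad \xi_k=\frac{m\sigma^2\theta^2}\tau+\mathbf 1[z_k\ne\bot]\,\frac{u\ln n}4 .$$
Let $K$ be the number of non-null examples in $S$, so that $\mathbb EK=pn$. Split the second moment of $\gamma_{t,k}$ over $k$ into its squared mean and its variance. Since $\Gamma^2\le g(u)^2/256\le Lu/128$,
$$\frac1n\sum_k\|\gamma_{t,k}\|^2\le\frac{2m\sigma^2M^2}{\tau^2}+\frac Kn\cdot\frac{Lu}{128}.$$
We also have $\|\bar w_1\|^2\le m\sigma^2\theta^2$. By (8) and the choice of $p$, for every $t\le T$,
$$\mathbb E\|w_t-\bar w_t\|^2\le3m\sigma^2\theta^2+\frac{4m\sigma^2M^2}{L\tau}+\tau pu\Big(\frac{\ln n}2+\frac1{64}\Big)\le5m\sigma^2\theta^2 .$$

*Step 4: the test loss.* Let $\bar w$ be $\bar w_T$ for GD and $\frac1T\sum_t\bar w_t$ for SGD. By convexity,
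$$\mathbb E\|\widehat w-\bar w\|^2\le5m\sigma^2\theta^2=\frac{m\sigma^2}{720}.$$
At least a third of the times $s_t$, including $s_T$, are at least $1/2$. Lemma 9 therefore gives $\langle\bar w^{(j)},e_{A_j}\rangle\ge\sigma/3$ for every $j$.

Draw a uniform test pair $(j,i)$, independently of the sample and the algorithm. By Markov's inequality, $\|\widehat w^{(j)}-\bar w^{(j)}\|>\sigma/12$ with probability at most $1/5$. Also, $\Pr(i\in A_j)\le np/(mN)\le1/2$. With probability at least $1/4$ neither event occurs, and then (5) gives
$$\|P_i\widehat w^{(j)}\|\ge\langle\widehat w^{(j)},e_{A_j}\rangle\ge\sigma/4 .$$

On this event, let $w'$ be the minimizer in the definition of $f(\widehat w,(j,i))$.

- If $\|w'-\widehat w\|\le\sigma/8$, the loss is at least $\varphi(\sigma/32)=\frac14\Phi(\varepsilon,\sigma/32)$.
- Otherwise, the loss is at least $\varepsilon/4+L\sigma^2/128$. By Lemma 1(2), this is at least $\frac18\Phi(\varepsilon,\sigma/32)$.

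It follows that
$$\mathbb EF(\widehat w)\ge\frac p{32}\,\Phi(\varepsilon,\sigma/32).$$
By (7) and Lemma 1(4), for large $C$,
$$t_u+\lambda R\le\lambda R(1+\ln n)\le\frac R{C\ell^2}\le\frac\sigma{32}.$$
Hence $\Phi(\varepsilon,\sigma/32)\ge\Phi(u,\lambda R)$. Together with (9), this gives $\mathbb EF(\widehat w)=\Omega(\mathcal B(\lambda)/\ell^5)$, with an implied constant independent of $C$. Taking $C$ large enough proves the theorem. ∎

## 6 Applications to power-type self-boundedness

We now evaluate Theorem 8 for the modulus (4), with $\lambda=1/(C\ell^3)$. By *worst-case risk* we mean the supremum of $\mathbb EF(\widehat w)$ over all dimensions, distributions and losses that satisfy the hypotheses of Theorem 5.

We need a lower bound on $\Phi$. Bounding $1/g$ by the sum of the reciprocals of its three branches gives
$$t\le\int_u^{\Phi(u,t)}\frac{dx}{cx^{1-\delta}}+\sqrt{\frac{2\Phi(u,t)}L}+\frac{\Phi(u,t)}G .$$
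One of the three terms is at least $t/3$. Therefore
$$\Phi(u,t)\ge\min\Big\{\Phi_\delta,\ \frac{Lt^2}{18},\ \frac{Gt}3\Big\},\qquad \Phi_\delta=\begin{cases}(c\delta t/3)^{1/\delta},&\delta>0,\\ ue^{ct/3},&\delta=0.\end{cases}\tag{10}$$

### 6.1 Tightness of the improved bound

**Corollary 14.** Suppose that $1\le\kappa\le\min\{L\tau/n,\ nr^2/\rho^2\}$, and that one of the following holds:

1. $\delta\in(0,\frac12)$ is fixed and $cr^{1-2\delta}\ge L^\delta$.
2. $\delta=0$ and $cr\ge6\lambda^{-1}\ln(L\tau/n)$.

Then the worst-case risk of both GD and SGD is $L\rho^2\kappa/n$, up to factors polylogarithmic in $n$.

The condition $\kappa\le L\tau/n$ says that Theorem 5 is at least as good as the bound from smoothness alone. The condition $\kappa\le nr^2/\rho^2$ says that the rate is at most $Lr^2$. Conditions 1 and 2 allow the loss to grow quadratically over a distance $r$.

*Proof.* Since $L\tau\ge n$ and $\kappa\ge1$, the second term of Theorem 5 dominates the first. This gives the upper bound.

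For the lower bound, take $u=nr^2/(\tau\kappa)$, which lies in $[\varepsilon,n\varepsilon]$. By the definition of $\kappa$, we have $c\tau u^{1-\delta}/n=r$. The inequality $\kappa\le L\tau/n$ gives $\tau\sqrt{2Lu}/n\ge r$. Finally, $\tau G/n\ge\tau Lr/n\ge r$. Hence $R(u)=r$, and
$$\mathcal B(\lambda)\ge\frac{\rho^2\kappa}{nr^2}\,\Phi(u,\lambda r).$$
Apply (10) with $t=\lambda r$. Its last two terms are at least $\lambda^2Lr^2/18$. In case 1, $\Phi_\delta\ge(\delta\lambda/3)^{1/\delta}Lr^2$. In case 2, $\Phi_0\ge u(L\tau/n)^2\ge Lr^2$. Theorem 8 completes the proof. ∎

Setting $L=c=1$ and $G\in\{1,\infty\}$ gives the first three rows of Table 1.

### 6.2 Lipschitz losses with $\delta=0$

The class with $\delta=0$ and $L=c=G=1$ contains the logistic loss. Here Theorem 5 agrees with (2), and the bound cannot be improved by more than logarithmic factors.

**Corollary 15.** Let $\delta=0$, $L=c=G=1$ and $\tau\ge3$, and put $r'=3\lambda^{-1}\ln\tau$. If $r'\le\rho\le\sqrt n$ and $\tau\ge nr'$, then the worst-case risk of both GD and SGD is $O(\rho^2/n)$ and $\Omega\big(\rho^2/(n\ell^8\ln\tau)\big)$.

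*Proof.* The upper bound is Theorem 5. For the lower bound, take $u=nr'/\tau$. Then $u\in[\varepsilon,n\varepsilon]$ and $u\le1$, so $g(u)=u$ and $R(u)=r'$. By (10),
$$\Phi(u,3\ln\tau)\ge\min\{u\tau,\ \tfrac12\ln^2\tau,\ \ln\tau\}\ge\tfrac12 .$$
Hence $\mathcal B(\lambda)\ge\rho^2/(2nr')$, and Theorem 8 applies. ∎

## A Proofs of Section 2

*Proof of Lemma 1.*

1. By Assumption 2, the function $w\mapsto\int_u^{\max\{u,f(w,z)\}}dx/g(x)$ is $1$-Lipschitz. It vanishes at $w$, so it is at most $t$ at $w'$.
2. Since $\Phi\ge u$, we have $\partial_t\Phi\le\Phi\,g(u)/u$, which gives the first bound. Since $\partial_t\Phi\le\sqrt{2L\Phi}$, we have $\sqrt\Phi\le\sqrt u+t\sqrt{L/2}$. Squaring gives the second.
3. Using $g(ax)\le ag(x)$,
$$\int_{au}^{a\Phi(u,t)}\frac{dx}{g(x)}=\int_u^{\Phi(u,t)}\frac{a\,dx}{g(ax)}\ge t .$$
4. For $x\le u$ we have $g(x)\ge xg(u)/u$, so $t_u\le\frac u{g(u)}\ln\frac u\varepsilon$. The identity follows from additivity of the integral. ∎

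## B Proofs of Section 3

*Proof of Lemma 2.* Smoothness and $\|\nabla f\|^2\le2Lf$ give
$$f(w',z)\le f(w,z)+\frac{\|\nabla f(w,z)\|^2}{2L}+L\|w'-w\|^2\le2f(w,z)+L\|w'-w\|^2 .$$
Combining this with the Lipschitz bound yields $f(w',z)\le2f(w,z)+\psi(\|w'-w\|)$. Since $\widehat w^i$ is independent of $z_i$,
$$\mathbb EF(\widehat w)\le2\,\mathbb EF(\widehat w^i)+\mathbb E\psi(\Delta_i)=2\,\mathbb Ef(\widehat w^i,z_i)+\mathbb E\psi(\Delta_i)\le4\,\mathbb Ef(\widehat w,z_i)+3\,\mathbb E\psi(\Delta_i).$$
Average over $i$. ∎

## C Proofs of Section 4

*Proof of Lemma 6.* Let $f_t$ be the function whose gradient is used at step $t$, in a run on $S$ or on $S_i$. It is nonnegative, convex and $L$-smooth, and $f_t(w^*)\le\varepsilon$. Therefore
$$\begin{aligned}\|w_{t+1}-w^*\|^2&\le\|w_t-w^*\|^2-2\eta\big(f_t(w_t)-\varepsilon\big)+2L\eta^2f_t(w_t)\\&\le\|w_t-w^*\|^2-\eta f_t(w_t)+2\eta\varepsilon .\end{aligned}$$
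Summing shows that all iterates lie within $\sqrt3\rho$ of $w^*$, so $\Delta_i\le4\rho$. It also gives $\frac1T\sum_tf_t(w_t)\le3\varepsilon$.

For the run on $S$, we have $\mathbb E_{\rm alg}f_t(w_t)=\mathbb E_{\rm alg}\widehat F(w_t)$. Finally, $\widehat F(\widehat w)\le\frac1T\sum_t\widehat F(w_t)$ holds by monotonicity for GD and by convexity for SGD. ∎

## D Proofs of Section 5

*Proof of Lemma 12.* We use the standard properties of the envelope (Moreau, 1965). It is convex and $L$-smooth. The minimizer $x'$ is a nonexpansive function of $x$, and
$$\nabla f_\beta(x)=L(x-x')\in\partial\tilde f_\beta(x'),\qquad 0<\tilde f_\beta(x')\le f_\beta(x)\le\tilde f_\beta(x).$$
Since $g$ is nondecreasing, it suffices to verify both assumptions for $\tilde f_\beta$, with subgradients in place of gradients.

*Realizability.* By Lemma 11, $H(0)\le m\sigma^2M^2/\tau\le10^{-4}\varepsilon$. Hence $\tilde f_\beta(0,z)\le\Lambda(H(0))+\varphi(0)\le\varepsilon$. For $\beta>0$, we have $\tilde f_\beta((0,\zeta),z)\to0$ as $\zeta\to\infty$, for each of the finitely many $z$.

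*Self-boundedness.* We have $N\le1+2pn/m$ and $150v/\theta=50M/v\le6M$. By Lemma 11, (8) and (9), the Lipschitz constant of $H$ is at most
$$\frac{\sigma\sqrt m}\tau\Big(2M+\frac{150Nv}\theta\Big)\le\frac{8\rho}{100\tau}+2p\Gamma\le\frac{g(\varepsilon)}{25}+10^{-4}\frac\varepsilon u\,g(u)\le\frac{g(\varepsilon)}{16}.$$
Take $\beta\le\min\{1/4,g(\varepsilon)/16\}$. The argument of $\Lambda$ is then $g(\varepsilon)/8$-Lipschitz, and the argument of $\varphi$ is $\frac12$-Lipschitz.

Concavity gives $g(x)\ge g(\varepsilon)\min\{1,x/\varepsilon\}$. Consequently,
$$\Lambda'=\min\{1,4\Lambda/\varepsilon\}\le4g(\Lambda)/g(\varepsilon).$$
Similarly, $\varphi'=\frac14g(4\varphi)\le g(\varphi)$ on $[0,\infty)$, and $\varphi'=\varphi\,g(\varepsilon)/\varepsilon\le g(\varphi)$ on $(-\infty,0)$. By the chain rule, every subgradient of $\tilde f_\beta$ has norm at most $\frac12g(\Lambda)+\frac12g(\varphi)\le g(\tilde f_\beta)$. The second term is absent when $z=\bot$.

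*Continuity.* As $\beta\to0$, the functions $\tilde f_\beta$ converge to $\tilde f_0$ uniformly on compact sets. The minimizer $x'$ lies within $\sqrt{2\tilde f_\beta(x)/L}$ of $x$, and the minimized function is $L$-strongly convex. So the minimizers converge uniformly for $x$ in a compact set, and the same is true of $f_\beta$ and $\nabla f_\beta$. There are finitely many steps, samples and index sequences. The expected test loss therefore converges. ∎

*Proof of Lemma 13.* Insert the affine minorant defined by $\gamma_{t,k}$ into the definition of the envelope, and use $f\le\tilde f$. This shows that $\gamma_{t,k}$ is a $\xi'_{t,k}$-subgradient of $f(\cdot,z_k)$ at $\bar w_t$, where
$$\xi'_{t,k}=\xi_k+\frac{\|\gamma_{t,k}\|^2}{2L}.$$
Put $d_t=w_t-\bar w_t$ and $a_k=\nabla f(w_t,z_k)-\gamma_{t,k}$. Apply the subgradient inequality at the point $w_t-a_k/L$, and bound $f$ at that point by smoothness. This gives
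$$f(w_t,z_k)\ge f(\bar w_t,z_k)+\langle\gamma_{t,k},d_t\rangle+\frac{\|a_k\|^2}{2L}-\xi'_{t,k}.$$
By convexity, the left side is at most $f(\bar w_t,z_k)+\langle\nabla f(w_t,z_k),d_t\rangle$. Since $\eta\le1/(2L)$, we obtain
$$\langle a_k,d_t\rangle\ge\eta\|a_k\|^2-\xi'_{t,k}.$$

Let $\bar\gamma_t=\frac1n\sum_k\gamma_{t,k}$. An SGD step with index $k$ gives $d_{t+1}=d_t-\eta a_k-\eta(\gamma_{t,k}-\bar\gamma_t)$. The last term has mean zero over $k$. Conditionally on $w_t$,
$$\begin{aligned}\mathbb E_k\|d_{t+1}\|^2&\le\|d_t\|^2-2\eta\,\mathbb E_k\langle a_k,d_t\rangle+2\eta^2\,\mathbb E_k\|a_k\|^2+2\eta^2\,\mathbb E_k\|\gamma_{t,k}\|^2\\&\le\|d_t\|^2+2\eta\,\mathbb E_k\Big[\xi_k+\frac{\|\gamma_{t,k}\|^2}L\Big].\end{aligned}$$
A GD step is the average of the $n$ possible SGD steps, so by Jensen's inequality it satisfies the same bound. Summing over $t$, with $d_1=-\bar w_1$, proves the lemma. ∎
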